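# Brunn–Minkowski, Santaló and Isodiametric Inequalities for Monotone Operators on $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

Zălinescu [14] showed that for maximal monotone $S$ and $T$ the set $\operatorname{gph}S-\operatorname{gph}(-T)$ is close to being convex, although neither graph need be. In $\mathbb R^n$ the volumes of such differences single out a measure on every monotone graph, its *area* $(\det\nabla^sS)^{1/2}dx$, where $\nabla^sS$ is the symmetric part of the derivative. We prove that this area obeys three sharp inequalities known from the theory of convex bodies. The Minkowski sum of two nonempty compact monotone sets contains a monotone set whose area satisfies the Brunn–Minkowski inequality (Theorem 5). A compact monotone set with barycentre at the origin, on which $\langle x,x^*\rangle\le1$, has area at most the volume $\omega_n$ of the unit ball (Theorem 9). The same bound holds, without centring, for a closed monotone set on which $\langle x-y,x^*-y^*\rangle\le4$ (Theorem 10). In the last two results equality occurs only for affine maps restricted to ellipsoids. Bieberbach's isodiametric inequality and the Blaschke–Santaló inequality for symmetric bodies are both special cases of the last one.

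We work in $E=E_n:=\mathbb R^n\times\mathbb R^n$, with the coupling $c(x,x^*):=\langle x,x^*\rangle$ and its bilinear form
$$[(x,x^*),(y,y^*)]:=\tfrac12\big(\langle x,y^*\rangle+\langle y,x^*\rangle\big).$$
Orthogonality in $E$ refers to this form, $|\cdot|$ is the Euclidean norm, and $\operatorname{vol}$ is Lebesgue measure. In Minty's coordinates $p=(x+x^*)/2$, $q=(x-x^*)/2$ we have $c=|p|^2-|q|^2$. We put $P(x,x^*):=p$.

A *positive plane* is an $n$-dimensional linear subspace $\Pi$ on which $c$ is positive definite, that is, the graph of a matrix with positive definite symmetric part. Then $c$ is negative definite on $\Pi^\perp$, and some linear isometry of $(E,c)$ takes $\Pi$ to $\{q=0\}$. A *flat ball* of centre $z$ and radius $r>0$ is a set $z+\{w\in\Pi\mid c(w)\le r^2\}$.

A set $A\subset E$ is monotone if $c(a-a')\ge0$ for $a,a'\in A$. Equivalently, $q=N(p)$ on $A$ for a 1-Lipschitz map $N:\mathbb R^n\to\mathbb R^n$. The map $\zeta(p):=(p+N(p),p-N(p))$ then parametrizes the graph of a maximal monotone operator $S$ extending $A$. We recall from [1] that $\operatorname{dom}S$ contains the interior of its closed convex hull. Moreover, at almost every $x\in\operatorname{dom}S$ the operator is single-valued and differentiable, in the sense that $y^*-S(x)-\nabla S(x)(y-x)=o(|y-x|)$ for $y^*\in S(y)$.

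For a linear map $L:\mathbb R^n\to E$ let $G(L):=([Le_i,Le_j])_{i,j}$, and let $J(L):=(\det G(L))^{1/2}$ when $G(L)\ge0$. The derivative $DF$ of a Lipschitz map on a Borel subset of $\mathbb R^n$ is that of any Lipschitz extension; it is well defined almost everywhere on the subset. The *area* of a Borel monotone set is
$$\mu(A):=\int_{PA}J(D\zeta)\,dp=\int_{PA}\det(I-DN^\top DN)^{1/2}\,dp .$$
It does not depend on the choice of $N$, it is a Radon measure on each closed monotone set, and $\mu(tA+z)=|t|^n\mu(A)$. It is the pseudo-Riemannian volume used in optimal transport by Kim, McCann and Warren [9].

We begin with three lemmas. The first inequality below is the classical reverse Cauchy–Schwarz inequality for positive planes, also known as Hua's determinant inequality.

**Lemma 1.** *Let $L,L':\mathbb R^n\to E$ be linear with $G(L),G(L')\ge0$, and let $M:=([Le_i,L'e_j])_{i,j}$. Then $|\det M|\ge J(L)J(L')$. If $M$ is symmetric and positive semidefinite, then*
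$$J(L+L')^{1/n}\ge J(L)^{1/n}+J(L')^{1/n}. \tag{1}$$
*If, in addition, (1) is an equality and $J(L)=J(L')>0$, then $L=L'$.*

**Proof.** Write $G,G'$ for the two Gram matrices. For the first assertion we may assume that the range of $L$ is a positive plane. The component of $L'$ in that plane is $LG^{-1}M$, and the other component has a negative semidefinite Gram matrix. Hence $0\le G'\le M^\top G^{-1}M$, and we take determinants.

Next, $G(L+L')=G+G'+2M$, so Minkowski's determinant inequality gives
$$J(L+L')^{2/n}\ge J(L)^{2/n}+J(L')^{2/n}+2(\det M)^{1/n}.$$
This proves (1). In the stated equality case $G,G',M$ are positive definite, proportional, and have the same determinant, so they coincide. The range of $L-L'$ is then orthogonal to that of $L$, and $c$ vanishes on it. Thus $L=L'$. □

**Lemma 2.** *Let $H\subset\mathbb R^n$ be Borel and let $F:H\to E$ be locally Lipschitz with monotone image. Then $G(DF)\ge0$ a.e. and*
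$$\mu(F(H))\le\int_HJ(DF), \tag{2}$$
*with equality if $F$ is injective. If $S$ is maximal monotone and $A\subset\operatorname{gph}S$ is Borel, with first projection $\operatorname{dom}A$, then*
$$\mu(A)=\int_{\operatorname{dom}A}\big(\det\nabla^sS(x)\big)^{1/2}dx. \tag{3}$$

**Proof.** We have $F=\zeta\circ h$ with $h:=PF$. At density points of $H$ where $F$ is differentiable, $0\le G(DF)\le Dh^\top Dh$. So $J(DF)=0$ a.e. where $\det Dh=0$. By the area formula, $\zeta$ is differentiable at $h(u)$ for almost every $u$ with $\det Dh(u)\ne0$, and there $J(DF)=J(D\zeta\circ h)|\det Dh|$. The area formula for $h$ now gives (2), with equality when $F$ is injective.

The points of differentiability of $S$ split into countably many Borel sets on which $S$ is Lipschitz. Applying the first part to $x\mapsto(x,S(x))$ gives (3) over these points. The rest of the graph lies over a null set of $x$. On it the derivative of $p\mapsto p+N(p)$ is singular a.e., so $J(D\zeta)=0$ a.e. □

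In particular, linear isometries of $(E,c)$ preserve area, and a flat ball of radius $r$ has area $\omega_nr^n$.

**Lemma 3.** *Let $A$ be compact and monotone. The increasing compact sets*
$$A_k:=\{a\in A\mid c(a-a')\ge|a-a'|^2/k\ \ \forall a'\in A\},\qquad k\ge1,$$
*cover $\mu$-almost all of $A$.*

**Proof.** For $\mu$-almost every $a=\zeta(p)$, the derivative $D\zeta(p)$ exists and its range is a positive plane $\Pi$. Suppose $a'\in A$ and $c(a-a')=0$. Then $p$ minimizes $c(\zeta(\cdot)-a')$, so $a-a'\in\Pi^\perp$, and therefore $a'=a$. Thus $c(a-a')/|a-a'|^2$ is positive and continuous on $A\setminus\{a\}$. By differentiability it stays away from $0$ as $a'\to a$. Compactness gives $a\in A_k$ for some $k$. □

For $B\subset E$ put $\widehat B:=\{(x,-x^*)\mid(x,x^*)\in B\}$. The sets studied in [14] are $A-\widehat B$ with $A=\operatorname{gph}S$ and $B=\operatorname{gph}T$. The next result shows that volumes of such differences determine the area. Injectivity of this kind of difference map, and the sign of its Jacobian, also underlie the work of Kuperberg [10] and Berndtsson [3] on lower bounds for the volume product.

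**Proposition 4.** *For compact monotone sets $A,B$,*
$$\operatorname{vol}(A-\widehat B)\ge2^n\mu(A)\mu(B). \tag{4}$$
*Conversely, let $\nu$ be a Borel measure on a closed monotone set $A_0$. If $\operatorname{vol}(A-\widehat B)\ge2^n\nu(A)\mu(B)$ for all compact $A\subset A_0$ and all flat balls $B$, then $\nu\le\mu$ on $A_0$.*

**Proof.** Let $N,N'$ describe $A,B$. In the coordinates $(p,q)$, the set $A-\widehat B$ is the image of $PA\times PB$ under
$$(u,v)\mapsto(u-N'(v),\,N(u)-v).$$
The Jacobian is $|\det(I-DN'DN)|$. Lemma 1, applied to $h\mapsto(h,DNh)$ and $h\mapsto(h,DN'^\top h)$, bounds it below by the product of the two area densities. The map is injective on $PA_k\times PB$, because $a-\widehat b=a'-\widehat b'$ implies $c(a-a')=-c(b-b')\le0$. Since $dx\,dx^*=2^ndp\,dq$, Lemma 3 gives (4).

For the converse take $N'$ linear with $\|N'\|<1$. The same Jacobian formula shows that $\nu$ has a density with respect to $dp$, bounded a.e. by
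$$|\det(I-N'DN(p))|\,\det(I-N'^\top N')^{-1/2}.$$
Using a countable dense set of matrices, we obtain this bound for almost every $p$ simultaneously for all such $N'$. Take $N'=\theta DN(p)^\top$ and let $\theta\uparrow1$. The bound tends to $J(D\zeta(p))$. □

We now add two monotone sets without reflecting either. The sum is usually far from monotone, but it contains a large monotone set. The use of an optimal coupling follows McCann's proof [11] of the Brunn–Minkowski inequality. Transport of lower-dimensional measures in Riemannian manifolds was studied by Ketterer and Mondino [8]. In our indefinite setting, Lemma 1 ensures that nothing is lost when the two tangent planes differ.

**Theorem 5.** *Let $A,B\subset E$ be nonempty, compact and monotone. There is a compact monotone set $C\subset A+B$ such that*
$$\mu(C)^{1/n}\ge\mu(A)^{1/n}+\mu(B)^{1/n}.$$
*If $B=-A$ and $\mu(A)>0$, one can also have $C=-C$.*

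**Proof.** If one area is zero, a translate of the other set will do. Otherwise let $\gamma$ maximize $\int[a,b]\,d\gamma$ among the probability measures on $A\times B$ whose marginals are the normalized areas. Its support $\Gamma$ is cyclically monotone [13, Ch. 2]:
$$\sum_{i=1}^m[a_{i+1}-a_i,b_i]\le0\qquad\text{for }(a_i,b_i)\in\Gamma,\quad a_{m+1}=a_1. \tag{5}$$
Put $C:=\{a+b\mid(a,b)\in\Gamma\}$. Write $\Delta$ for increments between two points of $\Gamma$. By (5), $[\Delta a,\Delta b]\ge0$, whence
$$c(\Delta a+\Delta b)\ge c(\Delta a)+c(\Delta b)\ge0. \tag{6}$$
So $C$ is compact and monotone. When $B=-A$, we first average $\gamma$ with its image under $(a,b)\mapsto(-b,-a)$. The result is still optimal, and it gives $C=-C$.

Let $\Gamma_k:=\Gamma\cap(A_k\times B_k)$. By Lemma 3, $\gamma(\Gamma_k)\to1$. Put $u:=P(a+b)$. On $\Gamma_k$, (6) yields
$$|\Delta u|^2\ge(|\Delta a|^2+|\Delta b|^2)/k.$$
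Thus $\Gamma_k$ is parametrized by Lipschitz maps $a(u),b(u)$ on a compact set $U_k\subset\mathbb R^n$. These parametrizations extend one another, so we may regard $\gamma$ as a probability measure on $U:=\bigcup_kU_k$.

For compact $H\subset U_k$, the marginal condition and (2) give
$$\mu(A)\gamma(H)\le\mu(a(H))\le\int_HJ(Da),$$
and likewise for $b$. Hence $\gamma$ has a density $g$ on $U$, and
$$J(Da)\ge\mu(A)g,\qquad J(Db)\ge\mu(B)g\qquad\text{a.e.} \tag{7}$$

Let $u$ be a density point of $U_k$ at which $a$ and $b$ are differentiable, and set $M:=([\partial_ia,\partial_jb])_{i,j}$. Given $h_1,\dots,h_m$ and $h_{m+1}=h_1$, choose points $u+th_i+o(t)$ in $U_k$. Subtracting $b(u)$ from every $b_i$ does not change (5). Dividing by $t^2$ and letting $t\downarrow0$, we get $\sum_i\langle h_{i+1}-h_i,Mh_i\rangle\le0$. So $M$ is a cyclically monotone linear map, that is, symmetric and positive semidefinite. Lemmas 1 and 2 and (7) now give
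$$\mu(C)\ge\int_UJ(Da+Db)\ge\int_U\big(J(Da)^{1/n}+J(Db)^{1/n}\big)^n\ge\big(\mu(A)^{1/n}+\mu(B)^{1/n}\big)^n. \tag{8}$$
□

**Corollary 6.** *For nonempty $K\subset E$, let $V(K)$ be the supremum of the areas of its compact monotone subsets. Then*
$$V(K+K')^{1/n}\ge V(K)^{1/n}+V(K')^{1/n}$$
*for all nonempty $K,K'\subset E$.*

**Proof.** Apply Theorem 5 to subsets of $K$ and $K'$ and take suprema. □

For compact subsets of the graph of the identity, this is the classical Brunn–Minkowski inequality. In particular, Theorem 5 is sharp.

The following facts will be needed for the equality cases.

**Lemma 7.** *Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex.*

*(i) If $S$ is maximal monotone, $\Omega\subset\operatorname{dom}S$, and $\nabla^sS$ equals a constant matrix $Q$ a.e. on $\Omega$, then $R:=S-Q$ satisfies $\langle x-y,R(x)-R(y)\rangle\ge0$ for almost all $(x,y)\in\Omega^2$.*

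*(ii) If a measurable map $R$ satisfies $\langle x-y,R(x)-R(y)\rangle=0$ for almost all $(x,y)\in\Omega^2$, then it agrees a.e. with an affine map whose linear part is skew.*

**Proof.** (i) Fix $h\neq0$. On the part in $\Omega$ of almost every line parallel to $h$, the function $t\mapsto\langle h,S(x+th)\rangle$ is nondecreasing and has derivative $\langle h,Qh\rangle$ a.e. Its increments dominate the integral of its derivative. Fubini's theorem concludes the proof.

(ii) Choose affinely independent $y_0,\dots,y_n$ such that the identity with $y=y_i$ holds for almost all $x$. Subtraction shows that each $\langle y_i-y_0,R(x)\rangle$ is a.e. affine in $x$. Hence so is $R$, and the identity makes its linear part skew. □

The next theorem relies on two published results.

**(MM)** (Cordero-Erausquin and Klartag [5].) An absolutely continuous probability measure on $\mathbb R^n$ with finite first moment and barycentre $0$ is the image under $\nabla\varphi$ of a probability measure $e^{-\varphi}dw$. Here $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex and lsc, and its discontinuities form an $\mathcal H^{n-1}$-null set.

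**(FS)** (Artstein-Avidan, Klartag and Milman [2]; the even case is due to Ball.) If $\varphi$ is convex and lsc, and $e^{-\varphi}$ is a probability density with barycentre $0$, then $\int e^{-\varphi^*}\le(2\pi)^n$. Equality holds only if $e^{-\varphi}$ is Gaussian.

For graphs of subdifferentials, inequality (9) below is a form of Fathi's transport–entropy inequality [6]. We borrow from him the combination of (MM) with (FS), and the use of $\nabla^2\varphi$ as a symmetric Stein kernel [7]. That symmetry is what lets us dispense with cyclic monotonicity. Replacing a monotone coupling by the optimal one would not suffice, since this increases the quantity to be bounded below.

**Theorem 8.** *Let $m=f\mu$ be a probability measure on a closed monotone subset of $E_n$. Assume that $m$ has finite second moments and that $\int\log^+f\,dm<\infty$. Let $\bar z$ be its barycentre. Then*
$$\int c(z-\bar z)\,dm(z)\ge\frac{n}{2\pi e}\exp\Big(-\frac2n\int\log f\,dm\Big). \tag{9}$$
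*Equality holds if and only if, for some positive plane $\Pi$ and some $\lambda>0$, $m$ is the measure on $\bar z+\Pi$ with density proportional to $e^{-c(z-\bar z)/(2\lambda)}$.*

**Proof.** We may assume $\bar z=0$. Let $S$ be a maximal monotone extension of the set, and let $Z=(X,Y)$ have law $m$. By (3), $Y=S(X)$ almost surely, and $X$ has the density
$$\rho(x)=f(x,S(x))\big(\det\nabla^sS(x)\big)^{1/2}.$$
By (MM) we can write $X=\nabla\varphi(W)$, where $W$ has density $e^{-\varphi}$. Translating $\varphi$, we arrange $\mathbb EW=0$.

On almost every line parallel to a coordinate axis, $e^{-\varphi}$ is continuous and log-concave, hence locally absolutely continuous. As $\mathbb E|X|<\infty$, it belongs to $W^{1,1}(\mathbb R^n)$. Therefore
$$\mathbb E\langle X,F(W)\rangle=\mathbb E\operatorname{div}F(W) \tag{10}$$
for every smooth bounded field $F$ with bounded derivative. The variable $\langle X,W\rangle$ is bounded below by the finite number $\inf\varphi-\varphi(0)$. Applying (10) to $F(w)=\chi(w/k)w$, with a radially nonincreasing cutoff $\chi$, and letting $k\to\infty$, we obtain $\mathbb E\langle X,W\rangle=n$.

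We claim that
$$\mathbb E\langle X,S(X)\rangle\ge\mathbb E\operatorname{tr}\big(\nabla^sS(X)\nabla^2\varphi(W)\big). \tag{11}$$
We first prove this with $S$ replaced by a maximal monotone $T$ with bounded range, and hence full domain. Let $\varphi_j$ be the infimal convolution of $\varphi$ with $j|\cdot|$. It is convex and Lipschitz, and it agrees with $\varphi$ near any given interior point of $\operatorname{dom}\varphi$ once $j$ is large. Let $T_\varepsilon$ and $\varphi_{j,\delta}$ be mollifications. Apply (10) to $F=T_\varepsilon\circ\nabla\varphi_{j,\delta}$. Since Hessians are symmetric,
$$\operatorname{div}F=\operatorname{tr}\big((\nabla^sT_\varepsilon\circ\nabla\varphi_{j,\delta})\,\nabla^2\varphi_{j,\delta}\big)\ge0.$$
Let $\delta\to0$, then $j\to\infty$, then $\varepsilon\to0$. The mollifications of a map converge, together with their derivatives, at each point where the map is differentiable. Both $W$ and $X$ have densities. Dominated convergence on the left of (10) and Fatou's lemma on the right therefore give (11) for $T$.

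Now let $\iota_k$ be the indicator function of the closed ball of radius $k$, and put $T_k:=(S^{-1}+\partial\iota_k)^{-1}$. For large $k$ the interior of the ball meets $\operatorname{dom}S^{-1}$, so $T_k$ is maximal monotone by Rockafellar's sum theorem [12]. Its range is bounded.

Let $x$ be a point of differentiability of $S$ and of all these $T_k$, and put $y_k:=T_k(x)$. Then $y_k\in S(x-ty_k)$ for some $t\ge0$. If $t=0$, then $y_k=S(x)$. If $t>0$, monotonicity gives $\langle y_k,S(x)-y_k\rangle\ge0$. In either case $|y_k|\le|S(x)|$. Moreover, $S\subset T_k$ near $x$ for large $k$, so the two operators then have the same value and derivative at $x$. Since $\mathbb E|X||Y|<\infty$, dominated convergence and Fatou's lemma prove (11).

The Monge–Ampère equation $e^{-\varphi(W)}=\rho(X)\det\nabla^2\varphi(W)$ holds almost surely [11], [13, Ch. 4]. Put $\eta:=e^{-\varphi^*(X)}/\rho(X)$. Using $\varphi(W)+\varphi^*(X)=\langle X,W\rangle$, we get
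$$\det\nabla^sS(X)\,\det\nabla^2\varphi(W)=e^{n\xi},\qquad \xi:=-\frac1n\big(\langle X,W\rangle+\log\eta+2\log f(Z)\big).$$
By (FS),
$$\mathbb E\log\eta\le\log\mathbb E\eta\le\log\int e^{-\varphi^*}\le n\log2\pi.$$
The negative part of $\xi$ is integrable. So (11), the arithmetic–geometric mean inequality and Jensen's inequality yield
$$\mathbb Ec(Z)\ge n\,\mathbb Ee^\xi\ge ne^{\mathbb E\xi}\ge\frac n{2\pi e}\exp\Big(-\frac2n\mathbb E\log f(Z)\Big),$$
which is (9).

Suppose equality holds. By (FS), $\nabla\varphi(w)=\Sigma w$ with $\Sigma$ positive definite, so $X$ is Gaussian with covariance $\Sigma$. In particular $\operatorname{dom}S=\mathbb R^n$. Equality in the remaining steps makes $e^\xi$ a constant $\lambda$, and gives $\nabla^sS=\lambda\Sigma^{-1}$ a.e. and $\mathbb Ec(Z)=n\lambda$. For $R:=S-\lambda\Sigma^{-1}$ and an independent copy $X'$ of $X$, it follows that
$$\mathbb E\langle X-X',R(X)-R(X')\rangle=2\,\mathbb E\langle X,R(X)\rangle=0.$$
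By Lemma 7, $R$ is a.e. affine with skew linear part. It is linear because $\mathbb EY=0$. Thus $m$ has the stated form. Conversely, for such $m$ both sides of (9) equal $n\lambda$. □

To pass from Gaussians to balls without loss, we add two dimensions. The model is Archimedes' theorem that the uniform measure on $\mathbb S^{n+1}$ projects to the uniform measure on the $n$-ball.

**Theorem 9.** *Let $A\subset E$ be compact and monotone, with $\mu(A)>0$ and $c\le1$ on $A$. Assume that its barycentre $\bar z:=\mu(A)^{-1}\int_Az\,d\mu$ satisfies $c(\bar z)\ge0$. (This holds if $A=-A$, or if either component of $\bar z$ is zero.) Then*
$$\mu(A)\le\omega_n,$$
*with equality if and only if $A$ is a flat ball of centre $0$ and radius $1$.*

**Proof.** Identify $v\in\mathbb R^2$ with $(v,v)\in E_2$. Then $E_n\times\mathbb R^2\subset E_{n+2}$, and $c(z,v)=c(z)+|v|^2$. The set
$$\Xi:=\{(z,v)\mid z\in A,\ |v|^2=1-c(z)\}$$
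is compact and monotone, and $c=1$ on it. Hence $[\sigma,\sigma']\le1$ for $\sigma,\sigma'\in\Xi$, and
$$c(t\sigma-t'\sigma')\ge(t-t')^2\qquad(t,t'\ge0).$$
So the closed cone $\mathbb R_+\Xi$ is monotone.

Let $H$ be the set of $p\in PA$ at which $c(\zeta(p))<1$ and $G:=G(D\zeta(p))$ is positive definite. Then $\mu(\zeta(H))=\mu(A)$. Indeed, at almost every $p$ with $c(\zeta(p))=1$, the range of $D\zeta(p)$ is orthogonal to $\zeta(p)$, and so cannot be a positive plane.

Put $r:=(1-c\circ\zeta)^{1/2}$ and
$$F(p,t,\theta):=t\big(\zeta(p),\,r(p)(\cos\theta,\sin\theta)\big),\qquad(p,t,\theta)\in H\times(0,\infty)\times[0,2\pi).$$
This map is injective and locally Lipschitz. Its Gram matrix is block diagonal, with blocks $t^2(G+\nabla r\nabla r^\top)$, $1$ and $t^2r^2$. With $\ell_i:=[\zeta,\partial_i\zeta]=-r\partial_ir$, we get
$$J(DF)^2=t^{2n+2}\big(r^2+\langle\ell,G^{-1}\ell\rangle\big)\det G.$$
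The number $\langle\ell,G^{-1}\ell\rangle$ is the value of $c$ at the orthogonal projection of $\zeta$ onto the range of $D\zeta$. It is therefore at least $c(\zeta)=1-r^2$. Hence
$$J(DF)\ge t^{n+1}J(D\zeta). \tag{12}$$

Let $m$ be the image under $F$ of the probability measure
$$\kappa^{-1}t^{n+1}e^{-t^2/2}J(D\zeta)\,dp\,dt\,d\theta,\qquad\kappa:=(2\pi)^{(n+2)/2}\mu(A)/\omega_n.$$
It has finite second moments, and $\int c\,dm=n+2$. Its barycentre is a positive multiple of $(\bar z,0)$, so the left side of (9) is at most $n+2$. By Lemma 2 and (12), $m=f\mu$ with $f\le\kappa^{-1}e^{-c/2}$. Theorem 8 in dimension $n+2$ gives
$$n+2\ge\frac{n+2}{2\pi}\,\kappa^{2/(n+2)},$$
that is, $\mu(A)\le\omega_n$.

Suppose $\mu(A)=\omega_n$. Then (9) is an equality, so the support of $m$ is a translate of a positive plane of $E_{n+2}$. This support lies in $\mathbb R_+\Xi$, contains points with $v\ne0$, and is invariant under positive dilations and rotations of $v$. It is therefore $\Pi\times\mathbb R^2$ for a positive plane $\Pi\subset E_n$. Its points with $c=1$ lie in $\Xi$, so $A$ contains the unit ball of $\Pi$.

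After an isometry, $\Pi=\{q=0\}$. By monotonicity, any point $(p,q)$ of $A$ outside that ball satisfies
$$|p|>1,\qquad|q|\le|p|-1. \tag{13}$$
This gives $c\ge2|p|-1>1$, which is excluded. So $A$ is the ball. The converse is clear. □

Some condition on the barycentre is needed in Theorem 9: any flat ball can be moved into $\{c\le1\}$ by a translation orthogonal to its plane. Theorem 5 allows us to pass to a statement that is invariant under translations. It appears to be new even for subdifferentials.

**Theorem 10.** *Let $A\subset E$ be closed, let $d>0$, and suppose that*
$$0\le\langle x-y,x^*-y^*\rangle\le d^2\qquad\forall(x,x^*),(y,y^*)\in A.$$
*Then*
$$\mu(A)\le\omega_n(d/2)^n,$$
*with equality if and only if $A$ is a flat ball of radius $d/2$.*

**Proof.** We may assume $d=2$ and $\mu(A)>0$. We first check that $A$ is bounded. Near a density point of $PA$ at which $G(D\zeta)$ is positive definite, we find $a_0,\dots,a_n\in A$ such that the vectors $a_i-a_0$ span a positive plane. The numbers
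$$2[a-a_0,a_i-a_0]=c(a-a_0)+c(a_i-a_0)-c(a-a_i)$$
are bounded for $a\in A$. So the component of $a-a_0$ in that plane is bounded. Since $c(a-a_0)\ge0$, so is the orthogonal component.

Apply Theorem 5 with $B=-A$. We obtain a symmetric compact monotone set $C\subset A-A$ with $\mu(C)\ge2^n\mu(A)$. As $c\le4$ on $C$, Theorem 9 applied to $C/2$ gives $\mu(C)\le2^n\omega_n$. This proves the inequality.

Suppose $\mu(A)=\omega_n$. Then $C$ is a flat ball of centre $0$ and radius $2$. Applying an isometry to $A$ and to the optimal coupling, we may assume $C=\{|p|\le2,\ q=0\}$. We use the notation of the proof of Theorem 5.

All the inequalities in (8) are now equalities. Thus $U$ has full measure in $\{|u|\le2\}$, and $J(Da+Db)=1$ a.e. on $U$. Moreover $J(Da)=J(Db)=\mu(A)g>0$ a.e., and Lemma 1 gives $Da=Db$ a.e.

In the coordinates $(p,q)$ write
$$2a(u)=(u+w(u),\,v(u)),\qquad2b(u)=(u-w(u),\,-v(u)).$$
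Then $Dw=Dv=0$ a.e. It remains to exclude a singular variation of $w$ and $v$. The inequalities $c(\Delta a)\ge0$, $c(\Delta b)\ge0$ and $[\Delta a,\Delta b]\ge0$ read
$$|\Delta u\pm\Delta w|^2\ge|\Delta v|^2\ge|\Delta w|^2-|\Delta u|^2. \tag{14}$$
Hence both maps $u\mapsto u\pm w(u)$ are monotone on $U$. Their maximal monotone extensions are defined on the open ball and have derivative $I$ a.e. there. Lemma 7(i), with both signs, gives $\langle\Delta u,\Delta w\rangle=0$ for almost all pairs. By Lemma 7(ii), $w$ is a.e. affine, and therefore a.e. constant. Now (14) shows that $v$ is Lipschitz on a set of full measure, so $v$ is a.e. constant too.

Being closed, $A$ contains a translate of $\{|p|\le1,\ q=0\}$, and we may assume that it contains this ball. Any further point of $A$ would satisfy (13). Its difference with the point $(-p/|p|,0)$ of the ball would then have
$$c\ge(|p|+1)^2-(|p|-1)^2>4,$$
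which is excluded. So $A$ is a flat ball of radius $1$. The converse is clear. □

The symmetric part in (3) is essential for these bounds. An invertible skew matrix satisfies the hypothesis of Theorem 10 on the whole space.

**Corollary 11.** *Let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with $S(-x)=-S(x)$ for all $x$, and let $h:[0,\infty)\to[0,\infty)$ be nonincreasing. Then*
$$\int_{\operatorname{dom}S}h(\langle x,S(x)\rangle)\big(\det\nabla^sS(x)\big)^{1/2}dx\le\int_{\mathbb R^n}h(|x|^2)\,dx.$$

**Proof.** The graph is symmetric and monotone, so $c\ge0$ on it. Exhaust $\operatorname{gph}S\cap\{c\le r^2\}$ by symmetric compact sets. Theorem 9 bounds its area by $\omega_nr^n$. Integrate over the level sets of $h$ and use (3). □

For subdifferentials and $h(t)=e^{-t/2}$, this is a functional affine isoperimetric inequality of Caglar, Fradelizi, Guédon, Lehec, Schütt and Werner [4].

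**Corollary 12.** *Let $K,L\subset\mathbb R^n$ be compact sets of positive volume, and let $A$ be the support of the optimal coupling, for the quadratic cost, of their uniform distributions. Then*
$$\max_{(x,x^*),(y,y^*)\in A}\langle x-y,x^*-y^*\rangle\ge4\left(\frac{\operatorname{vol}K\,\operatorname{vol}L}{\omega_n^2}\right)^{1/n}.$$

**Proof.** By Brenier's theorem and the Monge–Ampère equation [13, Chs. 2 and 4], $A\subset\operatorname{gph}\partial\psi$ for a convex $\psi$ with $\det\nabla^2\psi=\operatorname{vol}L/\operatorname{vol}K$ a.e. on $K$. So $\mu(A)=(\operatorname{vol}K\operatorname{vol}L)^{1/2}$ by (3), and Theorem 10 applies. □

For $L=K$ this is Bieberbach's inequality $\operatorname{vol}K\le\omega_n(\operatorname{diam}K/2)^n$. If $K$ is a symmetric convex body and $L$ is its polar $K^\circ$, the left side is at most $4$, and we get $\operatorname{vol}K\operatorname{vol}K^\circ\le\omega_n^2$. Theorem 9, applied to the same set $A$, gives this for every convex body with centroid $0$. Since (FS) was used above, these results extend the Blaschke–Santaló inequality but do not give an independent proof of it.

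**Corollary 13.** *Let $K\subset\mathbb R^n$ be compact and let $\tau:K\to\mathbb R$ be 1-Lipschitz, so that its graph is an achronal set in Minkowski space. If $d>0$ and $|p-p'|^2-(\tau(p)-\tau(p'))^2\le d^2$ for all $p,p'\in K$, then*
$$\int_K(1-|\nabla\tau|^2)^{1/2}dp\le\omega_n(d/2)^n.$$
*Equality holds exactly when the graph is a ball of diameter $d$ in a spacelike hyperplane.*

**Proof.** Apply Theorem 10 with $N(p)=\tau(p)e_1$. □

We have not been able to prove the natural version of Theorem 9 for two operators.

**Open problem.** Let $A,B\subset E$ be symmetric compact monotone sets with $[a,b]\le1$ for all $a\in A$ and $b\in B$. Must $\mu(A)\mu(B)\le\omega_n^2$?

Theorem 9 answers this positively when $A=B$. The bound also holds when $B$ lies in a positive plane. In that case orthogonal projection onto the plane is injective on $A$ and does not decrease its area, so the classical Blaschke–Santaló inequality applies.
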